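\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\w}{\underline{w}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A short proof of task routing in mixture-of-experts transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture-of-experts (MoE) transformers send each token to one of several feedforward experts. The task routing theorem of Nandakumar et al.\ (2026) says that a single MoE layer, with one small expert per task, can complete sentences generated from templates and key--value dictionaries. Their argument disentangles templates from subjects with two attention heads, appeals to generic weights for linear independence, and invokes a memorization theorem twice. We give \textit{a short explicit proof that needs none of these steps}. Attention computes one fixed weighted average, which spells out the template in base $B$. Each expert is a piecewise linear function of this number, plus one neuron. The proof also removes the dictionary size from the bound on expert width. It keeps the original convention that each entity is a token of its own, and it covers every dataset on which the routing requirement is consistent.
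\end{abstract}

\section{Introduction}

A mixture-of-experts layer runs only a small part of its parameters on each token \citep{shazeer,switch}. It is natural to hope that these parts correspond to tasks, so that a simple task can be served by a small expert however large the rest of the model is.

\citet{source} formalize this hope in a discrete model of language. A task $t$ has a set $T(t)$ of sentence templates, each of length at most $L$, and a dictionary of fewer than $N$ facts. Their main result (Theorem~4.2 there) gives a one-layer transformer that routes each prefix to the expert of its task and predicts a valid next token, with at most $L|T(t)|+N$ neurons in expert $t$.

Their construction, which builds on one for dense transformers, has several interacting parts. One head must forget the subject and the other must forget the template. The outputs of the first head must be linearly independent, which is argued from a generic choice of weights. Each expert then has two memorization blocks, whose outputs must be combined into one prediction. We show that \textbf{a single weighted average, with weights that depend only on position, is enough}.

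\textbf{Our contributions.} We give position $j$ an attention weight proportional to $B^{-j}$, for a large integer $B$. The resulting average does three jobs. Its leading term names the task, its digits spell the template, and it carries the answer stored in the embedding of the subject.

\begin{itemize}
\item We prove the task routing theorem using only base-$B$ expansions, a triangular linear system and rounding. The proof cites no other result.
\item The same proof lowers the expert width from $L|T(t)|+N$ to $L|T(t)|$.
\item A small variant stores the facts in the experts, within the original width bound, and needs dimension only $6$.
\end{itemize}

\noindent Section~\ref{related} credits the ideas that we borrow, and Section~\ref{prelim} fixes the data model and the architecture. The results are stated in Section~\ref{results} and proved in full in Section~\ref{proofs}. The appendix contains two side results that the proofs do not use.

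\section{Related work}\label{related}

\subsection{Theory of expert specialization}

\citet{chen} and \citet{dikkala} study how routers learn clustered continuous data. The discrete model and the theorem considered here are due to \citet{source}, and we know of no other proof. We keep two of their devices: the next token is encoded in a plane, and the logits are scaled up at the end. We avoid their linear independence step, which does not hold for all template sets. Templates with a common beginning give equal vectors, and even distinct beginnings can force a dependence (Appendix~\ref{parity}).

\subsection{Memorization with one hidden layer}

\citet{madden} show that attention, or just a weighted average of tokens, generically maps contexts to distinct scalars, which a feedforward layer can then interpolate. The triangular system that we use for ReLU interpolation is standard and appears in \citet{zhang}. Applied directly, these ideas spend a neuron on every prefix, so the width would be of order $L|T(t)|N$. We use an explicit code that ignores the entities, so that all instantiations of a template share their neurons.

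\subsection{Factual recall}

\citet{nichani} store facts in attention or feedforward weights. \citet[Theorem~4.1]{ravfogel} instead list the attributes of a subject in its embedding, and use a small network to select one of them. Our main construction stores facts in their way. In an MoE layer the router has already made the selection, so one neuron suffices to read the answer.

\section{Preliminaries}\label{prelim}

\subsection{Data model for knowledge}\label{data}

We recall the model of \citet{source}, writing $t$ for a task. Let $\Sigma$ be a finite alphabet of tokens.

\begin{definition}[Templates]
A \emph{template} is a string over $\Sigma\cup\{\star_1,\star_2\}$ in which each of the two wildcards appears once, $\star_1$ first. Substituting $k$ for $\star_1$ and $v$ for $\star_2$ in a template $\tau$ gives the string $\tau[k,v]$.
\end{definition}

\begin{definition}[Knowledge dataset]
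A \emph{knowledge dataset} consists of finite nonempty sets $\K$ of tasks and $\T$ of templates. Each task $t$ has a set $T(t)\subseteq\T$ and a finite dictionary $\Delta_t$ of pairs $(k,v)$, called \emph{subject} and \emph{object}. Its \emph{sentences} are the strings $\tau[k,v]$ with $\tau\in T(t)$ and $(k,v)\in\Delta_t$. A \emph{prefix of $t$} is a nonempty initial segment of one of its sentences. The set $V(\w)$ of \emph{valid next tokens} consists of the $b\in\Sigma$ such that $\w b$ is a prefix of some task.
\end{definition}

Tasks may share templates and entities, and a subject may have several objects.

\paragraph{Tokenization.}
Call a token a \emph{template word} if it occurs in a member of $\T$. A subject or object may be any name, but it reaches the model as one token, and that token is not a template word. This is the convention under which \citet{source} work. Although they write dictionary entries as pairs of strings, their construction divides the tokens into dictionary tokens and template tokens and emits an object in one step (their Section~5.1). Their tokenizer likewise keeps each quoted name whole (their Section~6.1).

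\paragraph{Example.}
Let task $1$ have the template ``$\star_1$ was born in $\star_2$'' and the pairs (Curie, Warsaw) and (Euler, Basel). Let task $2$ have ``$\star_1$ was founded in $\star_2$'' and the pair (Fiat, Turin). Then ``Curie was'' is a prefix of task $1$ only, and ``Fiat was'' is a prefix of task $2$ only. A router has to look at the subject to tell them apart.

\subsection{Transformer models}

An input $\w=w_1\cdots w_i$ is embedded as $x_j=e(w_j)+p_j\in\R^d$. We choose the positional vectors $p_j$ along with the other weights; Appendix~\ref{sinusoidal} shows that sinusoidal ones also work. Each of two heads has matrices $W_Q,W_K,W_V\in\R^{(d/2)\times d}$. At the last position it returns $\sum_{j\le i}\alpha_jW_Vx_j$, where $\alpha$ is the softmax of the scores $\langle W_Qx_i,W_Kx_j\rangle/\sqrt{d/2}$. If $a_1,a_2$ are the two outputs, the model computes
\[
h=x_i+W_O[a_1;a_2],\qquad t=\arg\max_{u\in\K}\,(Gh)_u,\qquad
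P(\,\cdot\mid\w)=\operatorname{softmax}\bigl(W_U(h+\mathrm{FF}_t(h))\bigr).
\]
The maps $W_O$, $G$ and $W_U$ are linear. Each expert $\mathrm{FF}_t:\R^d\to\R^d$ is a network with biases and one hidden layer of ReLU neurons.

\section{Theoretical results.}\label{results}

\subsection{Preliminaries: when routing is well defined.}

The theorem asks that every prefix of task $t$ be sent to expert $t$. The router chooses one expert for each input, so this presupposes the following property, which \citet{source} leave implicit.

\begin{definition}
A dataset is \emph{routable} if no string is a prefix of two different tasks.
\end{definition}

If a dataset is not routable, no model of any size meets the routing requirement. Nothing is therefore lost by assuming routability. Since a single token counts as a prefix, the first token of a sentence in a routable dataset determines its task. One might hope to cover other datasets by requiring correct routing only on unambiguous prefixes, but that statement is false (Appendix~\ref{parity}).

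\subsection{Main results: task routing with one weighted average.}

\begin{theorem}[Task routing]\label{main}
Let $(\K,\T)$ be a routable knowledge dataset whose templates have length at most $L$, and let $\epsilon>0$. There is a one-layer MoE transformer such that:
\begin{itemize}
\item It has dimension $2L|\T|$, two attention heads and a linear output layer. Its experts are indexed by $\K$, and expert $t$ has at most $L|T(t)|$ neurons.
\item Every prefix of task $t$ is routed to expert $t$.
\item Every prefix $\w$ that has a valid next token satisfies
\[ \sum_{b\in V(\w)}P(b\mid\w)>1-\epsilon. \]
\end{itemize}
\end{theorem}

This is the theorem of \citet{source} with the term $N>\max_t|\Delta_t|$ removed from the expert width. The saving comes from keeping the facts in the embeddings. They can also be kept in the experts, as in the original construction, and then the dimension can be constant.

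\begin{theorem}[Facts stored in the experts]\label{variant}
Theorem~\ref{main} also holds with dimension $\min\{6,2L|\T|\}$ and at most $(L-1)|T(t)|+|\Delta_t|$ neurons in expert $t$.
\end{theorem}

\section{Proofs of key results}\label{proofs}

\subsection{Proof of Theorem \ref{main}.}

Number the tokens $1,\dots,n$ and the tasks $1,\dots,K$, and put $B=3(n+K)$. The router and the output layer will both round a ratio, using the linear forms
\[ \ell_b(X,Y)=2bY-b^2X. \]
For $X>0$ we have $\ell_b(X,Y)=Y^2/X-X(b-Y/X)^2$. Hence, for integers $b\ne c$,
\begin{equation}\label{round}
X>0\ \text{ and }\ |Y/X-c|\le\tfrac13\quad\Longrightarrow\quad \ell_c(X,Y)>\ell_b(X,Y).
\end{equation}
The model has one scale parameter $\lambda$, and all asymptotics are as $\lambda\to\infty$.

\begin{proof}
\textbf{Construction of the embedding layer.} Attach the following numbers to a token $a$, each being $0$ when its description does not apply.
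\begin{itemize}
\item $r(a)$ is the task that has a sentence beginning with $a$.
\item $m(a)=a$ if $a$ is a template word.
\item For $\tau\in\T$, $o_\tau(a)$ is one object paired with the subject $a$ by a task that uses $\tau$.
\end{itemize}
Two tasks with a common template and a common subject would have a common prefix. Thus $(k,o_\tau(k))\in\Delta_t$ whenever $\tau\in T(t)$ and $k$ is a subject of $t$. Set
\[ x_j=\bigl(1,\ r(w_j),\ m(w_j),\ (o_\tau(w_j))_{\tau\in\T},\ j\bigr), \]
padded with zeros. These $|\T|+4$ coordinates fit in dimension $2L|\T|$ if $L\ge3$. If $L=2$, the only template is $\star_1\star_2$, so $m=0$; we omit that coordinate, and four remain.

\medskip\noindent
\textbf{Construction of the attention heads.} In both heads, let the query read the constant $1$ and the key read $j$, so that position $j$ has score $-j\log B$. Its weight is then
\[ \alpha_j=\frac{B^{-j}}{B^{-1}+\dots+B^{-i}}. \]
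For a function $g$ of tokens, write $\bar g=\sum_j\alpha_jg(w_j)$. The two value matrices copy the two halves of $x_j$. The matrix $W_O$ erases the position coordinate and multiplies the others by $\lambda$. The coordinates of $h$ are therefore
\begin{equation}\label{state}
h_{\mathrm{pos}}=i,\qquad h_g=\lambda\bar g+O(1)\quad\text{for } g=1,\,r,\,m,\,o_\tau.
\end{equation}

\medskip\noindent
\textbf{Construction of the router.} Give expert $u$ the score $\ell_u(h_1,h_r)=\lambda\,\ell_u(1,\bar r)+O(1)$. If $\w$ is a prefix of $t$, then $r(w_1)=t$, so
\[ |\bar r-t|\le K\sum_{j\ge2}\alpha_j\le\frac{K}{B-1}\le\frac13. \]
By \eqref{round}, $\w$ is routed to expert $t$ once $\lambda$ is large.

\medskip\noindent
\textbf{Construction of the experts.} The \emph{pattern} $\pi=m(w_1)\cdots m(w_i)$ of a prefix is an initial segment of its template, with $0$ written for each wildcard. The first $0$ is always $\star_1$, so we may identify $\pi$ with this segment. The number
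\[ s(\pi)=Bi+\bar m \]
depends only on $\pi$, and it determines $\pi$. Indeed, $0\le\bar m<B$, so $s(\pi)$ gives $i$ and hence $\sum_jB^{-j}m(w_j)$, whose base-$B$ digits are $\pi$.

Fix a task $t$, a template $\rho\in T(t)$ and a pair $(k^*,v^*)\in\Delta_t$. (A task with no sentences gets the zero expert.) Let $\Pi$ be the set of nonempty proper initial segments of templates in $T(t)$. For each $\pi\in\Pi$, choose a longer template $\tau_\pi\in T(t)$ that begins with $\pi$, and let $\sigma$ be its next symbol. We want a function $f:\R\to\R^2$ with
\begin{equation}\label{targets}
f(s(\pi))=
\begin{cases}
3n\,(1,\sigma)&\text{if $\sigma$ is a template word},\\
3n\,(1,k^*)&\text{if }\sigma=\star_1,\\
(\alpha_p,0)&\text{if $\sigma=\star_2$, where $p$ is the position of $\star_1$ in $\pi$.}
\end{cases}
\end{equation}
List the numbers $s(\pi)$ as $s_1<\dots<s_{|\Pi|}$, put $s_0=0$, and take
\begin{equation}\label{spline}
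f(s)=\sum_{l=1}^{|\Pi|}\gamma_l\ReLU(s-s_{l-1}).
\end{equation}
At $s=s_l$, the coefficient of $\gamma_l$ is positive and all later terms vanish. So \eqref{targets} can be solved for $\gamma_1,\gamma_2,\ldots\in\R^2$ in turn. Now put
\[ F(s,q)=f(s)+\bigl(0,\ReLU(q)\bigr). \]
Expert $t$ writes $\lambda^2F(Bh_{\mathrm{pos}}+h_m/\lambda,\ h_{o_\rho}/\lambda)$ into the first two coordinates. It has $|\Pi|+1\le(L-1)|T(t)|+1\le L|T(t)|$ neurons.

\medskip\noindent
\textbf{Output logits and probability bound.} Let the logit of token $b$ be $\ell_b$ applied to the first two coordinates. Consider a prefix $\w$ of $t$ with $V(\w)\ne\emptyset$. By routability it is a proper initial segment of a sentence of $t$, say with the pair $(k,v)$, so its pattern $\pi$ lies in $\Pi$. Put $q=\bar o_\rho\in[0,n]$ and $(X,Y)=F(s(\pi),q)$. By \eqref{state} and the continuity of $F$, the logit of $b$ is
\begin{equation}\label{logit}
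\lambda^2\bigl(\ell_b(X,Y)+o(1)\bigr).
\end{equation}
In each case of \eqref{targets}, $X$ is positive and $Y/X$ is within $\frac13$ of a valid token $c$:
\begin{itemize}
\item If $\sigma$ is a template word, then $Y/X=c+q/(3n)$ with $c=\sigma$, and $\w c$ begins $\tau_\pi[k,v]$.
\item If $\sigma=\star_1$, then $Y/X=c+q/(3n)$ with $c=k^*$, and $\w c$ begins $\tau_\pi[k^*,v^*]$.
\item If $\sigma=\star_2$, every token of $\w$ except $w_p=k$ is a template word, so $q=\alpha_po_\rho(k)$. Then $Y/X=c$ with $c=o_\rho(k)$, and $\w c$ begins the sentence $\tau_\pi[k,c]$.
\end{itemize}
By \eqref{round} and \eqref{logit}, $P(c\mid\w)\to1$. There are finitely many prefixes, so one large $\lambda$ gives both the routing and the error bound for all of them.
\end{proof}

\subsection{Proof of Theorem \ref{variant}.}

Only the computation of $q$ changes.

\begin{proof}
\textbf{Construction of the embedding layer.} Let $\chi(a)$ be $0$ for template words and $1$ for other tokens, and let $\iota(a)=a\chi(a)$. Replace all the coordinates $o_\tau$ by $\chi$ and $\iota$. This leaves six coordinates. If $L=2$, then $m=0$ and $\chi=1$, so four suffice.

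\medskip\noindent
\textbf{Construction of the experts.} Let $k_1<\dots<k_M$ be the subjects of $t$, and put $k_0=0$. As in \eqref{spline}, choose numbers $\beta_l$ such that $\sum_l\beta_l\ReLU(k-k_{l-1})$ is an object paired with $k$ in $\Delta_t$, for each subject $k$. Replace the neuron $\ReLU(q)$ by the $M$ neurons
\[ q'=\sum_{l=1}^M\beta_l\ReLU(\bar\iota-k_{l-1}\bar\chi), \]
where the expert reads $h_\iota/\lambda$ and $h_\chi/\lambda$ for the two averages. When $\sigma=\star_2$ we have $(\bar\chi,\bar\iota)=\alpha_p(1,k)$, so $q'$ is again $\alpha_p$ times an object of $k$. In \eqref{targets}, replace $n$ by a positive upper bound for $|q'|$ over all prefixes. The rest of the argument is unchanged, and the expert has $|\Pi|+M\le(L-1)|T(t)|+|\Delta_t|$ neurons.
\end{proof}

\section{Conclusion.}

The task routing theorem follows from one geometric average of the token embeddings and interpolation on a line. The attention weights do not need to depend on the tokens, and the template representations do not need to be linearly independent. The proof also explains the two terms in the original width bound. The term $L|T(t)|$ counts initial segments of templates, while the term $N$ is needed only if one chooses to store the facts in the experts.

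\section{Limitations.}

\subsection{Other tokenizations.}

Like the original argument, our neuron count relies on the tokenization in Section~\ref{data}. We do not claim the same count when entities are split into several tokens or share tokens with the templates. In that setting, taking $m(a)=a$ for every token and dropping the coordinates $o_\tau$ still gives correct routing and prediction, but with one neuron per prefix.

\subsection{Precision and training.}

The theorem concerns the existence of weights. Distinct codes $s(\pi)$ can be exponentially close in $L$, so our weights can be exponentially large. We make no claim that training finds this solution.

\appendix

\section{Appendix: Side results}

\subsection{Sinusoidal positional encodings}\label{sinusoidal}

\begin{proposition}
Theorems~\ref{main} and~\ref{variant} hold for any prescribed positional vectors $p_1,\dots,p_L$ that are distinct and have equal norms. This includes the sinusoidal encodings of \citet{vaswani}.
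\end{proposition}

\begin{proof}
Among the $p_j$, the linear form $-\langle p_1,\cdot\rangle$ has a strict minimum at $p_1$. Perturb and rescale it so that its values $\theta_j$ at the $p_j$ are at least $1$ apart, with $\theta_1$ the smallest.

The proofs work with $\theta_j$ as the position coordinate, so that $\alpha_j\propto B^{-\theta_j}$ and $s(\pi)=B\theta_i+\bar m$. We still have $\sum_{j\ge2}\alpha_j\le1/(B-1)$, and $s(\pi)$ still determines $i$. Given two different patterns of equal length, take the position $j$ with least $\theta_j$ at which they differ. It changes $\bar m$ by at least $\alpha_j$, and the other positions change it by at most $n\alpha_j/(B-1)<\alpha_j$. So $s$ is still injective.

Choose linear coordinates in which $p_j=(y_j,\theta_j)$. We have built a model for the positional vectors $(0,\theta_j)$. Its routing and error bounds are finitely many strict inequalities, so they persist for $(\eta y_j,\theta_j)$ with $\eta>0$ small. An invertible linear map takes these vectors to the $p_j$. Apply it to the token embeddings and to the outputs of $W_O$ and the experts, and compose every map that reads the residual stream with its inverse. This changes neither the routing nor the logits.
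\end{proof}

\subsection{Routing only the unambiguous prefixes}\label{parity}

The following is the parity obstruction of \citet{hsuxu} and \citet[Theorem~1]{rajaraman}, applied to a router.

\begin{proposition}
There is a dataset of two tasks, with disjoint template sets, on which no one-layer model with two heads correctly routes all prefixes that belong to exactly one task.
\end{proposition}

\begin{proof}
Take two template words, written $0$ and $1$, and the eight templates $b_1b_2b_3\star_1\star_2$ with $b\in\{0,1\}^3$. Divide them between two tasks by the parity of $|b|=b_1+b_2+b_3$, and give both tasks the dictionary $\{(k,v)\}$. Each string $b_1b_2b_3k$ is a prefix of exactly one task.

These eight inputs have the same last vector $x_4$, and hence the same queries. The numerator and denominator of each head are sums of terms that depend on at most one bit, so they are affine in $b$. The score of the even expert minus that of the odd expert thus has the form $D=C+A_1/Z_1+A_2/Z_2$, with $C$ constant, $A_1,A_2,Z_1,Z_2$ affine, and $Z_1,Z_2>0$. The polynomial $Q=Z_1Z_2D$ has degree at most $2$. Each of its monomials omits a bit, so $\sum_b(-1)^{|b|}Q(b)=0$. But correct routing, whichever expert wins ties, makes all eight terms nonnegative and at least four of them positive.
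\end{proof}

In this example the eight outputs of a head are always linearly dependent. They lie in the span of seven value vectors: two for each of the first three positions, and one for the last.

\end{document}
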